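# SYMMETRY BREAKING, WAVE FOCUSING AND HORIZON-UNIFORM $L^\infty$-STABILITY IN OPTIMAL CONTROL WITH MIXED POINTWISE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems with mixed pointwise constraints for systems coupled on a $d$-dimensional lattice, $d=0$ being a single system, and seek $L^\infty$-estimates independent of the horizon and of the number of systems. Under uniform metric regularity and uniform quadratic growth, a perturbation of size $\delta$ moves the states which are optimal in a fixed neighborhood by $O(\delta^{1/4})$ if $d=0$ and by $O(|\log\delta|^{-1/2})$ if $d=1$. Both orders are attained by a fixed autonomous, translation invariant, polynomial problem with a constant parameter. For $d\ge2$ this problem has no uniform modulus of continuity. Convexity does not remove the obstruction: a lattice of identical, undamped, linearly coupled scalar oscillators with a quadratic plus fuel cost is uniformly stable if and only if its couplings span at most one dimension.

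**Keywords.** Dispersion relation; Long horizon; Mixed pointwise constraint; Quadratic growth; Solution stability.

## 1. INTRODUCTION

Let $T$ and $N$ be positive integers, let $\Gamma=(\mathbb Z/N\mathbb Z)^d$ with $d\ge0$, and let $\mathcal N\subset\mathbb Z^d$ be a finite symmetric set containing $0$. Each site $i\in\Gamma$ carries a state $x_i\in C([0,T],\mathbb R^n)$, a control $u_i\in L^2([0,T],\mathbb R^m)$ and a parameter $w_i\in L^\infty([0,T],\mathbb R^{n'})$. With $X_i=(x_{i+e})_{e\in\mathcal N}$, we consider the problem

$$I(x,u,w)=\sum_{i\in\Gamma}\int_0^T\big(\varphi_1(X_i,w_i)+\varphi_2(X_i,w_i)\cdot u_i+\varphi_3(w_i)|u_i|^2\big)dt\to\min\tag{1.1}$$

subject to the following constraints at every site:

$$x_i(t)=x_i^0+\int_0^t\big(f_1(X_i,w_i)+f_2(w_i)u_i\big)ds,\tag{1.2}$$

$$g(X_i,w_i)+\varepsilon u_i\le0,\qquad u_i\le0\qquad\text{a.e. in }[0,T].\tag{1.3}$$

Here $\varepsilon>0$ and the initial values $x_i^0$ are given. Any dependence of the data on time or on the site is carried by $w$. We call this problem $(P(w))$ and its feasible set $\Phi(w)$. Given a solution $(\bar x,\bar u)$ of $(P(\bar w))$, we ask whether $\|w-\bar w\|_\infty\le\delta$ implies a maximum norm estimate of the error *which does not depend on $T$ and $N$*.

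Stability on a fixed horizon is classical (see [1, 3, 4]). For $d=0$ and $T=1$, Kien, Qin and Wen [10] derived the order $\delta^{1/2}$ from Robinson's condition and a second-order condition on the critical cone. Under a separation condition on the two constraints, they obtained the same order for the control in $L^\infty$. They remarked that the estimate becomes harder as the number of constraints grows. Their argument passes through a global $L^2$-estimate, so its constants grow with the size of the problem.

Estimates independent of the size are needed in predictive control [11] and in decomposition methods [16]. Those known to us give Lipschitz stability or exponential decay of sensitivity. They concern problems without inequality constraints (see [2, 6, 13], and [7, 9] for recent nonlinear results), or assume uniform linear independence of the active constraints together with a strong second-order condition [16]. For network flows, sensitivity is expressed through Green's functions in [14]. Uniform independence is restrictive. It fails on long horizons as soon as the active constraints leave an undamped mode without a free control, even if the constraints are independent for each fixed $T$.

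We determine what remains when only uniform versions of the two ingredients of [10], metric regularity and quadratic growth, are assumed. Our main interest is in *fixed homogeneous problems*, whose data depend neither on time, nor on the site, nor on $\delta$.

1. For $d=0$ and $d=1$, the states which are optimal in a fixed neighborhood move by $O(\delta^{1/4})$ and $O(|\log\delta|^{-1/2})$, respectively. Convexity, uniqueness of multipliers and separation are not required (Theorem 2.1).
2. One homogeneous polynomial problem attains these orders with the constant parameter $w\equiv\delta$, and has no uniform modulus for $d\ge2$. Its optimal states break the symmetry of the data: they are $O(\delta^{1/2})$ in the mean but have much higher peaks (Theorem 2.2). So the exponent $1/2$ is not uniform in the horizon, even for one autonomous system with three states.
3. For harmonic lattices with a strongly convex quadratic plus fuel cost, curvature of the dispersion relation obstructs stability. For scalar oscillators this decides every case: uniform stability holds exactly when the couplings span at most one dimension (Theorem 2.3).

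The first proof combines exact penalization with the hole-filling technique of Widman [18] and Giaquinta and Giusti [5], and with the projection formula of [10]. The second uses a Riccati-type conservation law; its scales are those of weakly coupled Schrödinger operators [17]. The third adapts Schwartz's counterexample to spectral synthesis [15].

Section 2 contains the hypotheses and the theorems, and Section 3 the lemmas. The three theorems are proved in Sections 4, 5 and 6.

## 2. ASSUMPTIONS AND STATEMENT OF MAIN RESULTS

Positive parts $a^+$ and minima of vectors are taken componentwise, and $\|\cdot\|_\infty$ is the essential supremum over times and sites. A *cell* is a pair $c=(k,i)$ with $k\in\{0,\dots,T-1\}$ and $i\in\Gamma$. Its neighborhood $\mathcal V(c)$ consists of the cells $(k',i+e)$ with $|k'-k|\le1$ and $e\in\mathcal N$. It has at most $D=3\,\#\mathcal N$ elements, and $c'\in\mathcal V(c)$ if and only if $c\in\mathcal V(c')$. Put

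$$Z=\prod_{c=(k,i)}C([k,k+1],\mathbb R^n)\times L^2([k,k+1],\mathbb R^m),\qquad |z|_c=\|x_c\|_0+\|u_c\|_2,\qquad\|z\|=\max_c|z|_c,$$

where $\|\cdot\|_0$ is the maximum norm. States in $Z$ may jump at integer times. For $c=(k,i)$ define

$$R_c(z,w)(t)=x_c(t)-x_{(k-1,i)}(k)-\int_k^t\big(f_1(X_i,w_i)+f_2(w_i)u_i\big)ds,$$

$$G_c(z,w)=\big(g(X_i,w_i)+\varepsilon u_i,\ u_i\big),\qquad \operatorname{res}_c(z,w)=\|R_c(z,w)\|_0+\|G_c(z,w)^+\|_2,$$

with $x_{(-1,i)}(0)=x_i^0$. Then $\Phi(w)$ is the set of $z\in Z$ for which all residuals vanish. Fix $\bar z=(\bar x,\bar u)\in\Phi(\bar w)$ and put

$$\Phi_r(w)=\{z\in\Phi(w):\|z-\bar z\|\le r\},\qquad S_r(w)=\operatorname*{argmin}_{z\in\Phi_r(w)}I(z,w).$$

The hypotheses involve positive constants $\gamma,M,K,\alpha$ and $r_0\le1$.

$(H1)$ The functions $\varphi_1,\varphi_2,\varphi_3,f_1,f_2,g$ are of class $C^2$, $\varphi_3\ge\gamma$, and $\|\bar x\|_\infty,\|\bar u\|_\infty,\|\bar w\|_\infty\le M$.

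$(H2)$ If $z\in Z$, $\|z-\bar z\|\le r_0$ and $\|w-\bar w\|_\infty\le r_0$, then there is $z'\in\Phi(w)$ with

$$\|z'-z\|\le K\max_c\operatorname{res}_c(z,w),\qquad\sum_c|z'-z|_c\le K\sum_c\operatorname{res}_c(z,w).$$

$(H3)$ $I(z,\bar w)\ge I(\bar z,\bar w)+\alpha\sum_c|z-\bar z|_c^2$ for all $z\in\Phi_{r_0}(\bar w)$.

For a single cell, $(H2)$ is the metric regularity given by Robinson's condition [3], and $(H3)$ is the growth derived in [10] from the second-order condition. Lemma 3.1 gives a controllability test for $(H2)$.

For $0<\delta<1$ put

$$\omega_0(\delta)=\delta^{1/4},\qquad\omega_1(\delta)=|\log\delta|^{-1/2},\qquad\omega_d(\delta)=1\quad(d\ge2).$$

**Theorem 2.1.** *Let $d\in\{0,1\}$ and assume $(H1)$–$(H3)$. There are $r_*\in(0,\frac12]$, $\delta_*>0$ and $C>0$, depending on $\mathcal N$, $\varepsilon$, the data functions and the constants in the hypotheses, but not on $T$ or $N$, with the following property. If $0<\delta\le\delta_*$ and $\|w-\bar w\|_\infty\le\delta$, then $S_{r_*}(w)$ is nonempty, and each $z=(x,u)\in S_{r_*}(w)$ is a locally optimal solution of $(P(w))$ with*

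$$\|z-\bar z\|\le C\omega_d(\delta).\tag{2.1}$$

*If, moreover, each $\bar w_i$ is Lipschitz with constant $M$, then*

$$\|u-\bar u\|_\infty\le C\omega_d(\delta)^{2/3}.\tag{2.2}$$

The next two problems use unconstrained scalar controls $v$ with cost $\kappa|v|+v^2$, $\kappa\in\{0,1\}$. To put them in the form (1.1)–(1.3), we write $v=u'-u''$ with $u',u''\le0$, take $-1$ for the corresponding components of $g$, and use the cost $-\kappa(u'+u'')+u'^2+u''^2$. This cost is at least $\kappa|v|+v^2$, with equality if $u'u''=0$.

The first problem has states $x_i=(h_i^0,\dots,h_i^d,y_i,q_i)$, unconstrained controls $v_i=(v_i^0,\dots,v_i^{d+2})$ and one more scalar control $b_i$. With $e_1,\dots,e_d$ the unit vectors, it reads

$$\sum_i\int_0^T\big(|x_i|^2-y_i^3+b_i(b_i+q_i)+|v_i^0|+|v_i|^2\big)dt\to\min,\tag{2.3}$$

$$\dot h_i^0+\sum_{\nu=1}^d(h_i^\nu-h_{i-e_\nu}^\nu)=|x_i|^2-w_i+v_i^0,\qquad\dot h_i^\nu=v_i^\nu\quad(1\le\nu\le d),\tag{2.4}$$

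$$\dot y_i=q_i+v_i^{d+1},\qquad\dot q_i=-y_i-2q_i-4b_i+v_i^{d+2},\tag{2.5}$$

$$q_i+b_i\le0,\qquad b_i\le0,\qquad x_i(0)=0.\tag{2.6}$$

**Theorem 2.2.** *For every $d\ge0$, problem (2.3)–(2.6) satisfies $(H1)$–$(H3)$ at $\bar w=0$, $\bar z=0$, with constants independent of $T$ and $N$. For each $r\in(0,\frac12]$ there are $c_*,\delta_0>0$ with the following property. For each $\delta\in(0,\delta_0)$ there are integers $L,T_0$ such that, if $w\equiv\delta$, $T\ge T_0$ and $L$ divides $N$, then $S_r(w)$ is nonempty and each of its elements satisfies*

$$\|x\|_\infty\ge c_*\omega_d(\delta),\qquad\frac1{TN^d}\sum_i\int_0^T|x_i|^2dt\le2\delta.\tag{2.7}$$

Thus the order in (2.1) is optimal, and no uniform modulus exists under $(H1)$–$(H3)$ when $d\ge2$.

The second problem is convex. Let $y_i,v_i,w_i$ take values in $\mathbb R^\ell$, and let $P_e$ be real $\ell\times\ell$ matrices with $P_{-e}=P_e^T$. With $|\cdot|_1$ the $\ell^1$-norm, consider

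$$\sum_i\int_0^T\big(\tfrac12|y_i|^2+|v_i|_1+|v_i|^2\big)dt\to\min,\tag{2.8}$$

$$(\mathcal Ay)_i:=\ddot y_i+\sum_{e\in\mathcal N}P_ey_{i+e}=v_i+w_i,\qquad y_i(0)=\dot y_i(0)=0.\tag{2.9}$$

The cost is strongly convex in $v$, so there is a unique solution $(y_w,v_w)$. It is zero for $w=0$. Since $g\equiv-1$, the separation condition of [10] holds. Put

$$\Omega(\delta)=\sup\{\|y_w\|_\infty:\ T,N\ge1,\ \|w\|_\infty\le\delta\}.$$

We assume that the Hermitian matrix $P(\xi)=\sum_eP_e\exp(\mathrm i\,e\cdot\xi)$ is positive semidefinite for all $\xi\in\mathbb R^d$ and is not identically zero. A *branch* is a smooth function $\tau>0$ on an open subset of $\mathbb R^d$ such that $P(\xi)a(\xi)=\tau(\xi)^2a(\xi)$ for a smooth unit vector $a(\xi)$. Branches exist, because the multiplicities of the eigenvalues are locally constant on a dense open set. Let $\rho$ be the largest rank of $\nabla^2\tau(\xi)$ over all branches and points.

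**Theorem 2.3.** *Under these assumptions on $P$, there are $c_*,C>0$ such that the following statements hold for all small $\delta>0$.*

*(i) $\Omega(\delta)\ge c_*\delta^{(2-\rho)^+/4}$. In particular, $\Omega(\delta)$ does not tend to $0$ if $\rho\ge2$.*

*(ii) Let $\ell=1$ and $d_P=\dim\operatorname{span}\{e:P_e\ne0\}$. Then $\Omega(\delta)\to0$ as $\delta\to0$ if and only if $d_P\le1$. More precisely,*

$$\begin{aligned}c_*\delta^{1/2}&\le\Omega(\delta)\le C\delta^{1/2}&&\text{if }d_P=0,\\ c_*\delta^{1/4}&\le\Omega(\delta)\le C|\log\delta|^{-1/2}&&\text{if }d_P=1,\\ c_*&\le\Omega(\delta)&&\text{if }d_P\ge2.\end{aligned}$$

For example, the chain of masses and springs is uniformly stable, and the square membrane of masses and springs is not. We do not determine the exact order of $\Omega$ for $d_P=1$, and we do not claim that the power $2/3$ in (2.2) is optimal.

## 3. SOME AUXILIARY RESULTS

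From now on, $C$ denotes constants independent of $T$, $N$ and $\delta$.

**Lemma 3.1.** *Assume $(H1)$. Suppose that $f_2=B$ is constant and that $V=\{Bu:u\le0\}$ is the whole range of $B$. Suppose also that there is a matrix $A_0$ such that $(A_0,B)$ is controllable and*

$$f_1(X,w)-f_1(0,w)-A_0x_0\in V\qquad\text{for all }X=(x_e)_{e\in\mathcal N}\text{ and all }w.$$

*Then $(H2)$ holds for every $r_0\le1$, with $K$ independent of $T$ and $N$.*

*Proof.* Choose nonpositive preimages of the vectors of a basis of $V$ and of their negatives. This gives a Lipschitz map $\sigma:V\to\mathbb R^m$ with $\sigma\le0$, $\sigma(0)=0$ and $B\sigma(a)=a$.

Let $\|z-\bar z\|\le1$ and $\|w-\bar w\|_\infty\le1$. By controllability, on each cell there are $\xi_c,\nu_c$ with

$$\dot\xi_c=A_0(\xi_c-R_c)+B\nu_c,\quad\xi_c(k)=0,\quad\xi_c(k+1)=R_c(k+1),\quad\|\xi_c\|_0+\|\nu_c\|_2\le C\|R_c\|_0.$$

Put $x'_c=x_c-R_c+\xi_c$. This function is absolutely continuous, and its end values are $x_{(k-1,i)}(k)$ and $x_c(k+1)$. Hence the pieces join continuously and start at $x_i^0$. Moreover,

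$$\dot x'_i=f_1(X_i,w_i)+A_0(x_i'-x_i)+B(u_i+\nu_c).$$

Put $\tilde u_i=\min\{u_i,-g(X_i',w_i)^+/\varepsilon\}$. By the assumption on $f_1$, the vector $a_i=\dot x_i'-f_1(X_i',w_i)-B\tilde u_i$ lies in $V$. With $u_i'=\tilde u_i+\sigma(a_i)\le\tilde u_i$, the pair $z'=(x',u')$ is feasible. All states involved are uniformly bounded, and $|\tilde u_i-u_i|\le C(|G_c^+|+|X_i'-X_i|)$. Therefore

$$|z'-z|_c\le C\sum_{c'\in\mathcal V(c)}\operatorname{res}_{c'}(z,w),$$

which gives both estimates. □

**Lemma 3.2.** *Under $(H1)$, if $\Phi_r(w)\ne\emptyset$, then $S_r(w)\ne\emptyset$.*

*Proof.* A minimizing sequence is bounded in $W^{1,2}\times L^2$. Along a subsequence the states converge uniformly and the controls weakly. The constraints are affine in $u$ and the cost is convex in $u$, so the limit belongs to $\Phi_r(w)$ and is optimal there. □

For a function $\phi$ from the cells to $[0,1]$, let $\operatorname{osc}_c\phi$ be its oscillation on $\mathcal V(c)$, and put

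$$U(\phi)=\{c:\phi\not\equiv0\text{ on }\mathcal V(c)\},\qquad\partial\phi=\{c\in U(\phi):\phi\not\equiv1\text{ on }\mathcal V(c)\}.$$

**Lemma 3.3.** *Let $H>0$ and $\delta,\eta\ge0$. Suppose that numbers $a_c\ge0$ satisfy*

$$\sum_{\phi(c)=1}a_c\le H\Big(\sum_{c\in\partial\phi}\sum_{c'\in\mathcal V(c)}a_{c'}+\sum_c(\operatorname{osc}_c\phi)^2+\delta\,\#U(\phi)+\eta\Big)\tag{3.1}$$

*for all such $\phi$. Then there are $\lambda\in(0,1)$ and $C$, depending only on $H$ and $D$, such that*

$$\sum_{\chi(c)=1}a_c\le C(\mathcal E(\chi)+\eta),\qquad\mathcal E(\chi):=\sum_c\big((\operatorname{osc}_c\chi)^2+\delta\chi(c)^2\big),$$

*for every $\chi$ with values in $(0,1]$ which satisfies*

$$\chi(c')\ge\lambda\chi(c)\quad\text{whenever }c'\in\mathcal V(c).\tag{3.2}$$

*Proof.* Put $\theta=HD/(1+HD)$ and choose $\lambda<1$ with $\theta<\lambda^{10}$. For $j\ge0$ let $m_j=\sum_{\chi(c)\ge\lambda^j}a_c$. Apply (3.1) to

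$$\phi=\min\Big\{1,\frac{(\chi-\lambda^{j+3})^+}{\lambda^{j+2}-\lambda^{j+3}}\Big\}.$$

By (3.2), $\chi>\lambda^{j+4}$ on $U(\phi)$. If $c\in\partial\phi$ and $c'\in\mathcal V(c)$, then $\lambda^{j+5}<\chi(c')<\lambda^j$. Hence

$$m_j\le HD(m_{j+5}-m_j)+C\lambda^{-2j}(\mathcal E(\chi)+\eta),$$

and so $m_j\le\theta m_{j+5}+C\lambda^{-2j}(\mathcal E(\chi)+\eta)$. The sequence $m_j$ is bounded, as there are finitely many cells. Iterating over $j=0,5,10,\dots$ and using $\theta\lambda^{-10}<1$ gives the estimate of $m_0$. □

Let $\operatorname{dist}(c,o)$ be the larger of the distances between the times and between the sites of two cells.

**Lemma 3.4.** *Let $d\le1$ and $\lambda\in(0,1)$. For all small $\delta>0$, uniformly in $T,N$ and the cell $o$, there is $\chi$ as in Lemma 3.3 with $\chi(o)=1$ and $\mathcal E(\chi)\le C\omega_d(\delta)^2$. If $d=0$, one can take $\chi(c)=1$ for $\operatorname{dist}(c,o)\le3\delta^{-1/2}$.*

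*Proof.* We take $\chi(c)=h(\operatorname{dist}(c,o))$. Neighbors are at bounded distance, and at most $C(1+j)^d$ cells are at distance $j$ from $o$.

If $d=0$, let $R=\delta^{-1/2}$ and $h(s)=\min\{1,e^{3-s/R}\}$. Then $|h'|/h\le1/R$ and $\mathcal E(\chi)\le C(R^{-2}+\delta)R\le C\delta^{1/2}$.

If $d=1$, let $R=\delta^{-1/4}$, $l=1+\log(1+R)$, and

$$h(s)=1-l^{-1}\log(1+s)\quad(s\le R),\qquad h(s)=l^{-1}e^{1-s/R}\quad(s\ge R).$$

Since $(1+s)(l-\log(1+s))$ increases on $[0,R]$, we have $|h'|/h\le\max\{1/l,1/R\}$. Also,

$$\mathcal E(\chi)\le\frac C{l^2}\Big(\sum_{j\le R}\frac1{1+j}+\sum_{j\ge R}\frac{je^{-2j/R}}{R^2}\Big)+C\delta R^2\le\frac C{|\log\delta|}.$$

In both cases $\sup|h'|/h\to0$ as $\delta\to0$, which gives (3.2). □

The last lemma uses the classical fact that a flat hypersurface is ruled (see [8]).

**Lemma 3.5.** *In Theorem 2.3(ii), if $\rho\le1$, then $d_P\le\rho$.*

*Proof.* The function $\tau=\sqrt P$ is a branch on $\{P>0\}$. If $\rho=0$, then $P$ is a quadratic polynomial on a ball. Being analytic and bounded, it is constant, and $d_P=0$.

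Let $\rho=1$. We may assume $d\ge2$. Take a small open set $W$ on which $\nabla^2\tau$ has rank one. By the rank theorem, $\nabla\tau(W)$ is a curve, and the level sets of $\nabla\tau$ in $W$ may be taken to be connected hypersurfaces. By symmetry of $\nabla^2\tau$, the normal line of a level set is the range of $\nabla^2\tau$. This is the tangent line of the curve at the point $\nabla\tau$, so it is constant along the level set. Hence each level set is a piece of a hyperplane, and $\tau$ is affine on it. As before, $P$ is constant on the entire hyperplane.

Two such hyperplanes carrying different values of $P$ are disjoint, hence parallel. Since $P$ is not constant on $W$, they are all parallel to one linear hyperplane $\Pi$. The derivatives of $P$ along $\Pi$ vanish on $W$, and therefore everywhere. Thus $P_e\neq0$ implies $e\perp\Pi$, and $d_P\le1$. □

## 4. THE PROOF OF THEOREM 2.1

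• **Step 1.** *Exact penalization.*

Let $I_c$ be the part of (1.1) which belongs to the cell $c$. The maps $I_c,R_c,G_c$ are of class $C^1$ in $z$ and involve only the components in $\mathcal V(c)$. By $(H1)$, on the set $\|z-\bar z\|\le1$, $\|w-\bar w\|_\infty\le1$ they are uniformly Lipschitz in these components and in $w$. Their second derivatives along a segment in $z$ with direction $\zeta$ are bounded there by $C\max_{c'\in\mathcal V(c)}|\zeta|_{c'}^2$.

Let $C_0$ be a Lipschitz constant of all $I_c$ and $\operatorname{res}_c$. Put

$$K_1=1+KC_0,\qquad r_*=\frac{r_0}{2K_1},\qquad\Lambda=K(C_0D+\alpha),$$

$$F_c=I_c+\Lambda\operatorname{res}_c,\qquad F=\sum_cF_c,\qquad\mathcal B=\{z\in Z:\|z-\bar z\|\le r_*\}.$$

Let $z\in\mathcal B$ and $\|w-\bar w\|_\infty\le\delta\le r_*$. Since $\operatorname{res}_c(\bar z,\bar w)=0$, the point $z'$ in $(H2)$ satisfies $\|z'-z\|\le1$ and

$$\|z'-\bar z\|\le K_1(\|z-\bar z\|+\delta)\le r_0,\qquad I(z',w)+\alpha\sum_c|z'-z|_c^2\le F(z,w).\tag{4.1}$$

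Taking $w=\bar w$ and applying $(H3)$ to $z'$, we obtain

$$F(z,\bar w)\ge F(\bar z,\bar w)+\frac\alpha2\sum_c|z-\bar z|_c^2\qquad\text{for all }z\in\mathcal B.\tag{4.2}$$

The functions $\|\cdot\|_0$ and $\|(\cdot)^+\|_2$ are convex and Lipschitz. So the bound on second derivatives gives, for $z\in\mathcal B$ and $s\in[0,1]$,

$$F_c((1-s)\bar z+sz,\bar w)\le(1-s)F_c(\bar z,\bar w)+sF_c(z,\bar w)+C\max_{c'\in\mathcal V(c)}|z-\bar z|_{c'}^2.\tag{4.3}$$

• **Step 2.** *Localization.*

Let $\eta\ge0$ and let $z\in\mathcal B$ satisfy $F(z,w)\le\inf_{\mathcal B}F(\cdot,w)+\eta$. Put $a_c=|z-\bar z|_c^2$ and $E_c=\max_{c'\in\mathcal V(c)}|z-\bar z|_{c'}$. For $\phi$ with values in $[0,1]$ define, cell by cell,

$$z^1=\bar z+\phi\,(z-\bar z),\qquad z^2=z-\phi\,(z-\bar z).$$

Both points lie in $\mathcal B$. Applying (4.2) to $z^1$ and comparing $z$ with $z^2$, we get

$$\frac\alpha2\sum_{\phi(c)=1}a_c\le\sum_c\Delta_c+\eta,\qquad\Delta_c=F_c(z^1,\bar w)-F_c(\bar z,\bar w)+F_c(z^2,w)-F_c(z,w).$$

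If $c\notin U(\phi)$, then $\Delta_c=0$. Otherwise we replace $w$ by $\bar w$ in $\Delta_c$, with an error of at most $C\delta$. If $\phi\equiv1$ on $\mathcal V(c)$, the resulting expression is zero. If $c\in\partial\phi$, we also replace $\phi$ on $\mathcal V(c)$ by the constant $\phi(c)$, with an error of at most $CE_c\operatorname{osc}_c\phi$. By (4.3), used with $s=\phi(c)$ and $s=1-\phi(c)$, what remains is at most $CE_c^2$.

This proves (3.1), with $H$ independent of $T$ and $N$. Lemmas 3.3 and 3.4, applied at each cell $o$, give for small $\delta$

$$\|z-\bar z\|\le C_1\big(\omega_d(\delta)+\eta^{1/2}\big).\tag{4.4}$$

• **Step 3.** *Return to $(P(w))$.*

Choose $\delta_*$ so small that Step 2 applies and $K_1(C_1\omega_d(\delta_*)+\delta_*)<r_*$. For small $\eta>0$, take $z$ as in Step 2. By (4.1) and (4.4), $z'\in\Phi_{r_*}(w)$ and $I(z',w)\le F(z,w)$. Since $F=I$ at feasible points, letting $\eta\to0$ yields

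$$\inf_{\Phi_{r_*}(w)}I(\cdot,w)=\inf_{\mathcal B}F(\cdot,w).$$

By Lemma 3.2, $S_{r_*}(w)\neq\emptyset$. Every $z\in S_{r_*}(w)$ minimizes $F(\cdot,w)$ on $\mathcal B$, so (4.4) holds with $\eta=0$. This is (2.1). In particular, $z$ is interior to $\mathcal B$ and hence locally optimal. For $d=0$, the last assertion of Lemma 3.4 also gives

$$\sum_{\operatorname{dist}(c,o)\le3\delta^{-1/2}}|z-\bar z|_c^2\le C\delta^{1/2}\qquad\text{for every cell }o.\tag{4.5}$$

• **Step 4.** *The control in $L^\infty$.*

Let $z\in S_{r_*}(w)$. As $z$ is a feasible local minimizer of $F(\cdot,w)$, the continuous convex function

$$\zeta\mapsto\nabla_zI\,\zeta+\Lambda\sum_c\big(\|\nabla_zR_c\,\zeta\|_0+\|(G_c+\nabla_zG_c\,\zeta)^+\|_2\big)$$

is minimal at $\zeta=0$. The sum and chain rules give vector measures $\mu_c$ of total variation at most $\Lambda$, and nonnegative $L^2$-functions $(\theta_c,\vartheta_c)$ complementary to $G_c$, such that

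$$\nabla_zI+\sum_c\big(\mu_c\nabla_zR_c+(\theta_c,\vartheta_c)\nabla_zG_c\big)=0.\tag{4.6}$$

Put $p_c(t)=-\mu_c([t,k+1])$, so that $|p_c|\le\Lambda$. Variations of $u_c$ in (4.6) give

$$\varphi_2+2\varphi_3u_c+f_2^Tp_c+\varepsilon\theta_c+\vartheta_c=0.\tag{4.7}$$

As in [10], complementarity turns this into

$$u_c=\min\Big\{-\frac{g^+}\varepsilon,\ -\frac{\varphi_2+f_2^Tp_c}{2\varphi_3}\Big\}.\tag{4.8}$$

Thus $u$ and $\dot x$ are uniformly bounded. By (4.7) and nonnegativity, so are all $\theta_c$. Variations of $x_c$ which vanish at $k$ and $k+1$ now show that $\mu_c$ has a uniformly bounded density on $(k,k+1)$. Hence $p_c$ is uniformly Lipschitz there.

Replace $w$ by $\bar w$ in the data on the right of (4.8). This gives a function $\tilde u_c$ with a uniform Lipschitz constant and $|\tilde u_c-u_c|\le C\delta$. By (4.2), the same argument applies to $(\bar z,\bar w)$, so $\bar u_c$ is uniformly Lipschitz too. On a unit interval,

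$$\|a\|_\infty\le C\big(\|a\|_2+\operatorname{Lip}(a)^{1/3}\|a\|_2^{2/3}\big).$$

Applying this to $a=\tilde u_c-\bar u_c$ and using (2.1) proves (2.2). □

## 5. THE PROOF OF THEOREM 2.2

By (2.4), the average of $|x|^2+v^0$ is essentially $\delta$. The cubic term in the cost rewards concentrating this amount in a few pulses. We construct pulses of height comparable to $\omega_d(\delta)$ and show that no process of much smaller amplitude is as cheap.

• **Step 1.** *Verification of the hypotheses.*

$(H1)$ is clear, and $(H2)$ follows from Lemma 3.1 with $V=\mathbb R^{d+3}$ and $A_0=0$. Since $b_iq_i\ge-\frac12(b_i^2+q_i^2)$, the integrand is at least $\frac14(|x_i|^2+|u_i|^2)$ at feasible points with $|x_i|\le\frac14$. For $z\in\Phi_{1/4}(0)$, the state equation gives

$$\|x_c\|_0^2\le C\int_k^{k+1}(|x_i|^2+|\dot x_i|^2)dt\le C\int_k^{k+1}(|X_i|^2+|u_i|^2)dt.$$

Summing over the cells gives $(H3)$ with $r_0=\frac14$.

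• **Step 2.** *A lower bound for the cost.*

Let $w\equiv\delta$ and $\delta T\ge1$. Let $z$ be feasible with $a=\|x\|_\infty\le\frac12$. By (2.6), $b_i(b_i+q_i)\ge0$. Summing and integrating the first equation in (2.4), we find

$$I(z,w)\ge(1-a)\sum_i\int_0^T(|x_i|^2+|v_i^0|)dt\ge(1-a)N^d(\delta T-a)\ge(1-2a)\,\delta TN^d.\tag{5.1}$$

• **Step 3.** *A periodic array of pulses.*

Put $A=\kappa\omega_d(\delta)\le1$, where $\kappa>0$ is small and will be fixed below. Constants in Steps 3–5 do not depend on $\kappa$, and $\delta$ is small in terms of $\kappa$. We work on $\mathbb T=(\mathbb R/L\mathbb Z)\times(\mathbb Z/L\mathbb Z)^d$, $L\ge4$. The symbol $\int_{\mathbb T}$ denotes integration in time and summation over sites.

The function $Y(t)=(1+|t|)e^{-|t|}$ is of class $C^2$ and solves $\ddot Y=-Y+2|\dot Y|$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ which is supported in $(-\frac12,\frac12)$ and equals $1$ on $[-\frac14,\frac14]$. Put $y_0(t)=AY(t)\zeta(t/L)$ for $|t|\le L/2$, and $y_i=0$ at the other sites. Define

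$$q=\dot y,\qquad b=-q^+,\qquad v^{d+1}=0,\qquad v^{d+2}=\ddot y+y-2|\dot y|,\qquad Q=y^2+q^2.$$

Then (2.5) and the inequalities in (2.6) hold, and $b(b+q)=0$. There are constants $\beta,c_1>0$ such that

$$\int_{\mathbb T}Q\le\beta A^2,\quad\int_{\mathbb T}Q^2\le CA^4,\quad\int_{\mathbb T}y^3\ge c_1A^3,\quad\int_{\mathbb T}|v^{d+2}|^2\le CA^2e^{-L/4}.\tag{5.2}$$

Let $L$ be the least positive integer with $\delta L^{d+1}\ge2\beta A^2$. Since $A^2/\delta\ge\kappa^2\delta^{-1/2}$, for small $\delta$ we have

$$L\ge4,\qquad\delta L^{d+1}\le CA^2,\qquad\delta\le A^2,\qquad e^{-L/4}\le A^2.\tag{5.3}$$

The mean value $\bar Q$ of $Q$ is at most $\delta/2$.

• **Step 4.** *The fluxes $h^\nu$.*

Let $\Delta$ be the sum of $\partial_t^2$ and the nearest-neighbor Laplacian. Let $\psi$ solve

$$-\Delta\psi=2(Q-\bar Q)\ \text{ on }\mathbb T,\qquad\min\psi=0.$$

The frequencies of $\mathbb T$ are $2\pi k/L$, where $k\in\mathbb Z^{d+1}$ and $-L/2<k_\nu\le L/2$ for $\nu\ge1$. The symbol of $-\Delta$ is at least $16|k|^2/L^2$. The Fourier coefficients of $Q$ are bounded by $\beta A^2L^{-d-1}$. Hence

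$$\max\psi\le CA^2L^{1-d}\sum_{k\ne0}|k|^{-2}\le\begin{cases}CA^2L,&d=0,\\ CA^2\log L,&d=1,\\ CA^2,&d\ge2.\end{cases}$$

By (5.3) and the definition of $\omega_d$, the right side is at most $C\kappa^2$. So $0\le\psi\le\frac14$ if $\kappa$ is small.

Let $\nabla\psi$ be the vector formed by $\partial_t\psi_i$ and the $2d$ differences $\psi_{i\pm e_\nu}-\psi_i$. Integration by parts and Parseval's identity give

$$\int_{\mathbb T}|\nabla\psi|^2\le4\int_{\mathbb T}\psi(Q-\bar Q)\le CA^2,\qquad\int_{\mathbb T}|\partial_t\nabla\psi|^2\le\int_{\mathbb T}|\Delta\psi|^2\le CA^4.$$

The Sobolev inequality in $t$ then yields

$$\|\nabla\psi\|_\infty\le CA,\qquad\int_{\mathbb T}|\nabla\psi|^4\le CA^4.\tag{5.4}$$

Put $\Psi=\psi-\psi^2$, $h_i^0=-\partial_t\Psi_i$ and $h_i^\nu=\Psi_i-\Psi_{i+e_\nu}$. Then $|h|\le|\nabla\psi|$. Define $v^0,\dots,v^d$ by (2.4) with $w\equiv\delta$. Since $\Delta(\psi^2)=2\psi\Delta\psi+(\partial_t\psi)^2+|\nabla\psi|^2$, we have

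$$v^0=\delta+2(1-2\psi)(Q-\bar Q)-Q+(\partial_t\psi)^2+|\nabla\psi|^2-|h|^2.$$

As $1\le2(1-2\psi)\le2$, it follows that

$$0\le\delta-2\bar Q\le v^0\le\delta+Q+2|\nabla\psi|^2.$$

For $1\le\nu\le d$ we have $|v^\nu|\le|\partial_t\nabla\psi|+2\|\nabla\psi\|_\infty|\nabla\psi|$. Together with (5.2)–(5.4), these estimates give

$$\|x\|_\infty+\|b\|_\infty\le CA,\qquad\int_{\mathbb T}|v|^2\le CA^4.\tag{5.5}$$

• **Step 5.** *Comparison of costs.*

Since $v^0\ge0$, (2.4) and periodicity give $\int_{\mathbb T}(|x|^2+|v^0|)=\delta L^{d+1}$. For small $\kappa$, the cost of one period is therefore at most

$$\delta L^{d+1}-c_1A^3+CA^4\le(1-2c_2A)\,\delta L^{d+1}$$

with some $c_2>0$, by (5.3).

Suppose that $L$ divides $N$, and extend the process periodically to $[0,T]\times\Gamma$. On $[0,1]$ replace $x(t),b(t)$ by $tx(t),tb(t)$, and define $v$ there by (2.4)–(2.5). The resulting process $\hat z$ is feasible, and $\|\hat z\|\le CA$ by (5.5). We fix $\kappa$ so small that, in addition, $\|\hat z\|\le r$.

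The initial modification and the last incomplete period change the cost by at most $N^d$ times a number independent of $T$ and $N$. Hence there is $T_0\ge1/\delta$ such that

$$I(\hat z,w)\le(1-c_2A)\,\delta TN^d\qquad\text{for }T\ge T_0.$$

By Lemma 3.2, $S_r(w)\neq\emptyset$, and each of its elements costs no more than $\hat z$. The last bound in (5.1) gives $\|x\|_\infty\ge c_2A/2$. The first gives $\sum_i\int_0^T|x_i|^2dt\le2\delta TN^d$. This proves (2.7). □

## 6. THE PROOF OF THEOREM 2.3

• **Step 1.** *A family of optimal processes.*

Let $p$ be smooth, with compact support in $(0,T)$ and $\|p\|_\infty\le1$. Put

$$y=-\mathcal Ap,\qquad w=\mathcal Ay.\tag{6.1}$$

Then $(y,0)$ is feasible for (2.9). If $(\tilde y,\tilde v)$ is also feasible, then $\mathcal A(\tilde y-y)=\tilde v$. By convexity and the symmetry of $\mathcal A$, the cost of $(\tilde y,\tilde v)$ exceeds that of $(y,0)$ by at least

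$$\sum_i\int_0^T\big(y_i\cdot(\tilde y_i-y_i)+|\tilde v_i|_1\big)dt=\sum_i\int_0^T\big(|\tilde v_i|_1-p_i\cdot\tilde v_i\big)dt\ge0.$$

Hence $y_w=y$.

• **Step 2.** *A focusing wave.*

Put $s=\min\{\rho,2\}$. Choose a branch $\tau$ with eigenvector $a$. Choose a smooth $\beta\ge0$, $\beta\not\equiv0$, supported in a small ball on which $\operatorname{rank}\nabla^2\tau\ge s$. For $j\in\mathbb Z^d$ define

$$\Psi_j(t)=\int\exp\big(\mathrm i(t\tau(\xi)+j\cdot\xi)\big)\beta(\xi)a(\xi)\,d\xi.$$

For $d=0$ the integral means evaluation. We have $\mathcal A\Psi=0$, and $\dot\Psi_0(0)=\mathrm i\int\tau\beta a\,d\xi\ne0$ if the ball is small. Let $\psi$ be the real or the imaginary part of $\Psi$, chosen so that $\dot\psi_0(0)\ne0$. As the $P_e$ are real, $\mathcal A\psi=0$.

Littman's theorem [12] states that the Fourier transform of a smooth, compactly supported density on a hypersurface with at least $s$ nonzero principal curvatures is $O(|\cdot|^{-s/2})$. Applied to the graph of $\tau$, it gives

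$$|\psi_j(t)|+|\dot\psi_j(t)|+|\ddot\psi_j(t)|\le C(1+|t|)^{-s/2}\qquad\text{for all }j,t.\tag{6.2}$$

For $s=2$, the function $t\psi$ is thus bounded and is annihilated by $\mathcal A^2$ but not by $\mathcal A$. This is the phenomenon found by Schwartz [15] for the sphere in $\mathbb R^3$.

Let $R=\lceil\delta^{-1/2}\rceil$. For $|t|\le R$, the functions in (6.2) decay rapidly in $j$, uniformly in $t$. Replace $\psi_j$ by $\sum_{k\in\mathbb Z^d}\psi_{j+Nk}$, with $N$ large in terms of $R$. We obtain a solution of $\mathcal A\psi=0$ on $\Gamma$ which satisfies (6.2) for $|t|\le R$, and $|\dot\psi_0(0)|\ge c_1>0$, with constants independent of $R$.

Fix a smooth $\zeta$, supported in $(-1,1)$, with $\zeta(t)=t$ for $|t|\le\frac12$. Take $T=2R$, identify $[0,T]$ with $[-R,R]$, and put

$$p(t)=\kappa R^{s/2}\zeta(t/R)\psi(t).$$

Since $s\le2$, (6.2) gives $|p_j(t)|\le C\kappa R^{s/2-1}|t|^{1-s/2}\le C\kappa$. For $y,w$ defined by (6.1), we compute

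$$y=-\kappa R^{s/2}\big(2R^{-1}\zeta'\dot\psi+R^{-2}\zeta''\psi\big),$$

$$w=-\kappa R^{s/2}\big(4R^{-2}\zeta''\ddot\psi+4R^{-3}\zeta'''\dot\psi+R^{-4}\zeta''''\psi\big),$$

where the derivatives of $\zeta$ are taken at $t/R$. The function $w$ vanishes for $|t|\le R/2$, so (6.2) gives $\|w\|_\infty\le C\kappa R^{-2}$. Fix $\kappa$, independently of $\delta$, so that $\|p\|_\infty\le1$ and $\|w\|_\infty\le\delta$. By Step 1,

$$\Omega(\delta)\ge|y_0(0)|\ge2\kappa c_1R^{s/2-1}\ge c_*\delta^{(2-s)/4}.$$

This proves (i). By Lemma 3.5, it also proves the three lower bounds in (ii).

• **Step 3.** *The upper bound for $d_P\le1$.*

Problem (2.8)–(2.9), with state $x=(y,\dot y)$, satisfies $(H1)$ at $\bar w=0$, $\bar z=0$. It satisfies $(H2)$ by Lemma 3.1, with $V=\{0\}\times\mathbb R^\ell$ and $A_0(y,\dot y)=(\dot y,0)$. On $\Phi(0)$ we have

$$\|x_c\|_0^2\le C\int_k^{k+1}(|y_i|^2+|\ddot y_i|^2)dt\le C\int_k^{k+1}\Big(\sum_{e\in\mathcal N}|y_{i+e}|^2+|v_i|^2\Big)dt,$$

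which gives $(H3)$.

If $d_P=1$, all $e$ with $P_e\neq0$ are multiples of one primitive vector $e_*$. The problem then splits into independent problems with $d=1$ on the orbits of $i\mapsto i+e_*$. If $d_P=0$, it splits into problems with $d=0$. By convexity, the locally optimal solutions of Theorem 2.1 are globally optimal. Hence $\Omega(\delta)\le C\omega_{d_P}(\delta)$. By (2.2), also $\|v_w\|_\infty\to0$ uniformly as $\delta\to0$.

• **Step 4.** *The exact order for $d_P=0$.*

It suffices to treat one oscillator $\ddot y+P_0y=v+w$, where $P_0>0$ and $\|w\|_\infty\le\delta$. Let $(y,v)$ be optimal. Let $p$ solve $\mathcal Ap=-y$ with $p(T)=\dot p(T)=0$. Optimality means that $p(t)$ is a subgradient of $|v|+v^2$ at $v(t)$ for a.e. $t$. Thus $pv\ge|v|$, and $|p|\le1+2|v|\le C$ by Step 3.

Fix $t_0\in[0,T]$ and put $R=\delta^{-1/2}$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ for $|t-t_0|\le R$ and to $0$ for $|t-t_0|\ge2R$, with $|\dot\zeta|+|\ddot\zeta|\le C/R$. The boundary conditions on $y$ and $p$ give

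$$-\int_0^T\zeta y^2dt=\int_0^Tp\,\mathcal A(\zeta y)\,dt=\int_0^Tp\big(\zeta(v+w)+2\dot\zeta\dot y+\ddot\zeta y\big)dt.$$

By (4.5), the integral of $y^2+\dot y^2$ over $[0,T]\cap\operatorname{supp}\zeta$ is at most $C/R$. The Cauchy–Schwarz inequality therefore yields

$$\int_0^T\zeta|v|\,dt\le C\delta R+C/R\le C/R.$$

The function $E=(\dot y^2+P_0y^2)^{1/2}$ satisfies $|\dot E|\le|v|+|w|$ a.e. There is $t_1\in[0,t_0]$ with $t_0-t_1\le R$ and $E(t_1)\le C/R$. Indeed, we take $t_1=0$ if $t_0\le R$, and otherwise use $\int_{t_0-R}^{t_0}E^2dt\le C/R$. Consequently,

$$E(t_0)\le E(t_1)+\int_{t_1}^{t_0}|v|\,dt+\delta R\le C\delta^{1/2}.$$

Hence $\Omega(\delta)\le C\delta^{1/2}$, and Theorem 2.3 is proved. □
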